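# A pair expansion gives growth laws for the specific heat of noisy threshold neurons with heterogeneous Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specific heat of recorded neural populations grows with their size. Common input is known to reproduce this growth when the neurons are interchangeable or the input has few dimensions. Here we treat Gaussian input of arbitrary covariance and rank, assuming that each threshold neuron has unit private noise and an input of bounded mean and variance. We prove that the heat capacity at unit temperature equals a quadratic form in the gradient of the entropy, up to a constant times the sum of squared correlations. Adding an explicit sum over pairs makes this constant small when each neuron's input is well predicted by the other neurons. We derive three growth laws. For sufficiently sparse firing and nonnegative correlations, the heat capacity has the order of the spike count variance. For firing probability one half and well-predicted inputs, its growth is set by the sum of squared correlations. In all cases, the specific heat diverges linearly if and only if the mean squared correlation stays away from zero.

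---

The variance of the log-probability of firing patterns, known as the heat capacity, grows faster than population size in retinal recordings [1,2]. Related observations have been made in binarized natural images [3], and both have been read as signs of criticality. Macke, Opper and Bethge [4] showed that a homogeneous population of threshold neurons with Gaussian common input, the *Dichotomized Gaussian* (DG), has a heat capacity of order $n^2$ without any tuning. They reported the same growth in heterogeneous simulations, and left open a rigorous treatment of heterogeneous and temporal correlations.

Nonnenmacher et al. [5] related the rate of divergence to correlation strength in exchangeable models, and found numerically that correlations of limited range can make the specific heat saturate. Other studies obtained signatures of criticality from latent variables [6–8] or from fitted mean-field models [9]. To our knowledge, these calculations rely on exchangeability or on a latent dimension that is small compared with $n$. Input with spatial or temporal structure generally satisfies neither condition. Each pattern probability is then an $n$-dimensional integral whose integrand does not concentrate at a saddle point.

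Here we give an expansion of the heat capacity that holds at every population size and for input of every rank, provided that the neurons have private noise and inputs of bounded mean and variance. For sparse firing, it shows that nonnegative correlations make the specific heat diverge exactly when the spike count variance per neuron does. For balanced firing, the leading term vanishes and squared correlations take over. We also prove the linear divergence suggested by the simulations of [4], together with its converse, and find growth exponents for scale-free input.

***The Dichotomized Gaussian accommodates arbitrary patterns of common input.*** Let $G\sim N(0,A)$ be the common input, $\xi\sim N(0,\mathrm{Id})$ independent private noise, and $Y=\gamma+G$. Neuron $i$ spikes ($X_i=1$) if $Y_i+\xi_i>0$ and is silent ($X_i=-1$) otherwise. The index $i$ may also label a neuron in a given time bin. Write $\varphi,\Phi$ for the standard Gaussian density and distribution function. Given $Y$, the neurons spike independently with probabilities $m_i=\Phi(Y_i)$, so
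$$P(x)=\mathbb E\prod_i\Phi(x_iY_i).$$
The total input has covariance $\Lambda=\mathrm{Id}+A$. **Throughout we assume**
$$A_{ii}\le v,\qquad |\gamma_i|\le\Gamma. \tag{1}$$
After rescaling, this covers every DG whose input correlation matrix has eigenvalues bounded away from $0$ and whose firing probabilities $\mu_i$ are bounded away from $0$ and $1$. The model of [4] with input correlation $\lambda$ has $A_{ij}=\lambda/(1-\lambda)$ for all $i,j$. The letter $M$ denotes positive constants that depend only on $v$ and $\Gamma$. The same holds for the constants in $O(\cdot)$ and in two-sided bounds $\asymp$, unless stated otherwise.

Using natural logarithms, define the energy $\mathcal E=-\log P(X)$, the entropy $S=\mathbb E\mathcal E$, the heat capacity $C=\operatorname{Var}\mathcal E$ and the specific heat $c=C/n$. Let $K$ be the spike count and $\rho_{ij}$ the correlation coefficient of $X_i$ and $X_j$. We compare $c$ with
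$$\chi=\frac{\operatorname{Var}K}{n},\qquad b=\frac1n\sum_{i,j}\rho_{ij}^2\in[1,n].$$
The derivative of a bivariate Gaussian orthant probability with respect to the correlation is the density at the corner. Under (1) this density is bounded above and below, so for $i\ne j$ the coefficient $\rho_{ij}$ has the sign and the order of $A_{ij}$. Hence
$$nb\asymp n+\operatorname{tr}A^2,\qquad\text{and}\qquad n\chi\asymp\sum_{i,j}\Lambda_{ij}\ \text{ if all }A_{ij}\ge0. \tag{2}$$

One further number measures how well a neuron's input is predicted by the activity $X_{-i}$ of the others:
$$\delta=\max_i\mathbb E\operatorname{Var}(Y_i\mid X_{-i})\le \max_iA_{ii}.$$
It is small for weak input, and also for strong input that is widely shared. To see the latter, suppose each neuron $i$ has $k$ partners $j\ne i$ with $\operatorname{Var}(G_j-G_i)\le\sigma^2$. The fraction of partners that spike is within $\sigma+k^{-1/2}$ of $k^{-1}\sum_j\Phi(\gamma_j+G_i)$ in $L^2$. Inverting this function of $G_i$ on $[-R,R]$ gives
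$$\sqrt\delta\le\frac{\sigma+k^{-1/2}}{\varphi(\Gamma+R)}+\max_i\big\|(|G_i|-R)_+\big\|_2\qquad\text{for every }R>0.$$
Thus $\delta\to0$ as $k\to\infty$ and $\sigma\to0$, uniformly in $n$.

***The heat capacity is a sum over pairs, up to a controlled error.*** Let $\eta$ be the binary entropy function, $h=\eta\circ\Phi$ and $\ell(p)=\log(p/(1-p))$. All derivatives of $h$ are bounded. Set
$$a_i=\frac{\partial S}{\partial\gamma_i},\qquad h_{ik}=\mathbb E\,h^{(k)}(Y_i),\qquad \nu_i=\mathbb E\big[m_i(1-m_i)\ell(m_i)^2\big].$$
The last two are one-dimensional integrals.

**Theorem 1.** *For every $n$, $A$ and $\gamma$ satisfying (1),*
$$a^{\mathsf T}\Lambda a\le C\le a^{\mathsf T}\Lambda a+Mnb,\qquad \mathbb E(\mathcal E-S-a\cdot G)^2\le Mnb. \tag{3}$$
*Moreover, with $\kappa=1/(48(1+v))$, we have $a_i=h_{i1}+O(\delta^\kappa)$ and*
$$C=\sum_i\nu_i+\sum_{i,j}\Big(a_ia_jA_{ij}+\sum_{k\ge2}\frac{h_{ik}h_{jk}}{k!}A_{ij}^k\Big)+O(\delta^\kappa nb). \tag{4}$$

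In the homogeneous model $\delta\to0$, and (4) reduces to the formula $C/n^2\to\operatorname{Var}h(Y_1)$ of [4].

The theorem has relatives in other settings. Bobkov and Madiman [10] bounded the variance of a log-concave log-density by a constant times the dimension, a bound that thresholding destroys. Sokal [11] bounded the specific heat of Ising ferromagnets through their two-point function. Dobrushin, Major and Taqqu [12] showed that sums of local functions of a long-range dependent Gaussian field are governed by their lowest Hermite term.

The difficulty here is that $\mathcal E$ is not a sum of local terms. We write
$$\mathcal E=-\sum_i\log\Phi(X_iY_i)+J,\qquad J=\log\frac{P(X\mid Y)}{P(X)}.$$
The mean of $J$ is the mutual information $I=S-\sum_i\mathbb Eh(Y_i)$, which can be of order $n$. We will prove that, with $\tilde a=\nabla_\gamma I$,
$$\operatorname{Var}(J-\tilde a\cdot G)\le M\delta^{2\kappa}(n+\operatorname{tr}A^2). \tag{5}$$
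The proof occupies the next two sections and uses three standard results.

- Marginals of log-concave functions are log-concave (Prékopa [13]).
- If the law of $W$ is $N(0,\Sigma)$ reweighted by a log-concave function, then $\operatorname{Var}F(W)\le\mathbb E[\nabla F^{\mathsf T}\Sigma\nabla F]$ (Brascamp–Lieb [14]). Without reweighting this is the Gaussian Poincaré inequality.
- For positive semidefinite $B,D$ and $t\ge1$, $\operatorname{tr}(B^{1/2}DB^{1/2})^t\le\operatorname{tr}(B^tD^t)$ (Araki–Lieb–Thirring [15]).

***Log-concavity bounds the curvature of the entropy.*** Put $f=\varphi/\Phi$ and $g(u)=-f'(u)=f(u)(u+f(u))$. Recall that $0<g<1$ and that $g(u)\to1$ as $u\to-\infty$. With $f_i=f(X_iY_i)$, define
$$r_i=\mathbb E[f_i\mid X],\qquad \bar g_i=\mathbb E[g(X_iY_i)\mid X],\qquad w_i=\bar g_i/r_i,$$
$$V_{ij}=\operatorname{Cov}(X_if_i,X_jf_j\mid X),\qquad p_i=\mathbb E[m_i\mid X_{-i}],\qquad\Delta_i=\ell(m_i)-\ell(p_i).$$
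Derivatives below are taken with respect to the mean input. The first lemma does not need (1).

**Lemma 1.** *We have*
$$\partial_i\log P(x)=x_ir_i,\qquad 0\preceq-\nabla^2\log P(x)=\operatorname{diag}(\bar g)-V\preceq\Lambda^{-1}, \tag{6}$$
$$\partial_iS=-\mathbb E[\varphi(Y_i)\ell(p_i)],\qquad \partial_iI=\mathbb E[\varphi(Y_i)\Delta_i]. \tag{7}$$
*Furthermore $-D\preceq\nabla^2I\preceq D$, where $D$ is diagonal with entries*
$$D_i=\mathbb E\big[\,|\varphi'(Y_i)\Delta_i|+(1+w_i^2)V_{ii}/\bar g_i\,\big].$$

*Proof.* The identities in (6) follow by differentiating $P(x)$. By Prékopa's theorem, $\log P(x)$ is concave in the mean. Writing $P(x)$ as a Gaussian integral over an orthant gives
$$\nabla^2\log P(x)=-\Lambda^{-1}+\Lambda^{-1}\operatorname{Cov}(Y+\xi\mid X=x)\Lambda^{-1},$$
which proves the other bound in (6).

Next, $\partial_iS=-\sum_x\partial_iP\log P$ and
$$\partial_i\partial_jS=-\sum_x\partial_i\partial_jP\,\log P-\sum_x\frac{\partial_iP\,\partial_jP}{P}.$$
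Summing over $x_i$ first gives the formula for $\partial_iS$, and
$$\partial_i^2S=-\mathbb E[\varphi'(Y_i)\ell(p_i)]-\mathbb Er_i^2.$$
The derivatives of $\mathbb Eh(Y_i)$ have the same form, with $m_i,f_i$ in place of $p_i,r_i$. Subtracting proves (7) and
$$\partial_i^2I=\mathbb E[\varphi'(Y_i)\Delta_i+V_{ii}].$$

For $i\ne j$, let $r_{ij}=\mathbb E[f_if_j\mid X]$, so that $\partial_i\partial_jP=x_ix_jPr_{ij}$. The quantity $Pr_i=\mathbb E[\varphi(Y_i)\prod_{k\ne i}\Phi(x_kY_k)]$ does not depend on $x_i$. Similarly, $Pr_{ij}$ depends on neither $x_i$ nor $x_j$. Now write
$$\log P=\log\frac{r_{ij}}{r_ir_j}+\log(Pr_i)+\log(Pr_j)-\log(Pr_{ij}).$$
The last three terms, like any constant, vanish when summed against $x_ix_jPr_{ij}$. We obtain the exact identity
$$\partial_i\partial_jI=\partial_i\partial_jS=-\mathbb E\Big[X_iX_j\Big(r_{ij}\log\frac{r_{ij}}{r_ir_j}-r_{ij}+r_ir_j\Big)\Big]. \tag{8}$$
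The expression in parentheses is nonnegative. Since $\log z\le z-1$, it is at most $V_{ij}^2/(r_ir_j)$.

Let $\tilde V_{ij}=V_{ij}/\sqrt{\bar g_i\bar g_j}$. By (6), $0\preceq\tilde V\preceq\mathrm{Id}$, and so $\sum_j\tilde V_{ij}^2\le\tilde V_{ii}\le1$. For any vector $u$,
$$\sum_{i\ne j}|u_iu_j|\frac{V_{ij}^2}{r_ir_j}=\sum_{i\ne j}|u_iw_i|\,|u_jw_j|\,\tilde V_{ij}^2\le\sum_iu_i^2w_i^2\tilde V_{ii}.$$
Adding the diagonal terms and using $V_{ii}\le\tilde V_{ii}$ gives $|u^{\mathsf T}\nabla^2I\,u|\le\sum_iD_iu_i^2$. ∎

We apply this lemma to models in which the strongest modes of the input are already known. For $\theta\ge0$, define by spectral calculus
$$\Pi_\theta=\mathbf 1\{A>\theta\},\qquad A_\theta=\min(A,\theta),\qquad\Sigma_\theta=A-A_\theta.$$
Take a standard Brownian motion $(B_s)$ in $\mathbb R^n$, and put $W_\theta=\int_\theta^\infty\Pi_s\,dB_s$ and $G=W_0$. Then $W_\theta\sim N(0,\Sigma_\theta)$.

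Given $W_\theta$, the population is a DG with mean input $y=\gamma+W_\theta$ and common covariance $A_\theta$. Denote its law by $P_\theta(x;y)$ and its mutual information by $I_\theta(y)$. A superscript $\theta$ marks the quantities of Lemma 1 in this conditional model, for example $r_i^\theta=\mathbb E[f_i\mid X,W_\theta]$. For $\theta\ge\|A\|$ we recover the original model.

**Lemma 2.** *Uniformly in $i$ and $\theta$,*
$$\mathbb E\big[m_i(1-m_i)(\Delta_i^\theta)^2+(\varphi+|\varphi'|)(Y_i)\,|\Delta_i^\theta|\big]\le M\delta^{1/2},\qquad\mathbb E(D_i^\theta)^3\le M\delta^{3\kappa}.$$

*Proof.* We omit the superscript. Call a random variable *tame* if each of its absolute moments is bounded in terms of $v$ and $\Gamma$. Sums, products and conditional expectations preserve tameness.

The logarithms of $m_i$, $1-m_i$ and $f_i$ are bounded in absolute value by $M(1+Y_i^2)$, and $f_i\le1+|Y_i|$. By Jensen's inequality, $\log p_i$, $\log(1-p_i)$ and $\log r_i$ are therefore tame, and so is $\Delta_i$. The function $f$ decreases, while $u+f(u)$ increases and is at most $1+|u|$. A decreasing and an increasing function of one variable have nonpositive covariance. Hence $w_i\le1+\mathbb E[|Y_i|\mid X,W_\theta]$, and $w_i$ is tame.

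Since $\Phi$ and $f$ are $1$-Lipschitz and further conditioning reduces mean squared error,
$$\mathbb E(m_i-p_i)^2\le\delta,\qquad\mathbb EV_{ii}\le\delta.$$
The slope of the logistic function changes by a factor of at most $e^{t}$ over a distance $t$. Thus $|m_i-p_i|\ge m_i(1-m_i)(1-e^{-|\Delta_i|})$, which gives
$$m_i(1-m_i)|\Delta_i|\le|m_i-p_i|(1+|\Delta_i|).$$
Also $(\varphi+|\varphi'|)(Y_i)\le M(1+Y_i^2)m_i(1-m_i)$. The first claim follows by Cauchy–Schwarz.

Put $s=6\kappa=1/(8(1+v))$. From $g(u)\ge e^{-u^2}/M$ and Jensen's inequality, $\mathbb E\bar g_i^{-2s}\le M\,\mathbb Ee^{2sY_i^2}\le M$. Since $V_{ii}/\bar g_i\le1$,
$$\mathbb E[V_{ii}/\bar g_i]\le\mathbb E(V_{ii}/\bar g_i)^s\le(\mathbb EV_{ii}^{2s})^{1/2}(\mathbb E\bar g_i^{-2s})^{1/2}\le M\delta^s.$$
The tame variable $Z=|\varphi'(Y_i)\Delta_i|+V_{ii}/\bar g_i$ therefore has mean at most $M\delta^s$. The cube of $(1+w_i^2)Z$ is $Z^{1/2}$ times a tame variable, so its mean is at most $M\delta^{s/2}$. Jensen's inequality gives the second claim. ∎

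***Revealing the input scale by scale proves the expansion.*** Our argument is a multiscale version of a second-order Poincaré inequality [16]. The idea of revealing a Gaussian field gradually comes from stochastic localization and the Polchinski flow [17].

Given $Y$, the neurons are independent, and flipping $X_i$ changes $J$ by $\pm\Delta_i$. Tensorization of variance and Lemma 2 give
$$\mathbb E\operatorname{Var}(J\mid Y)\le\sum_i\mathbb E[m_i(1-m_i)\Delta_i^2]\le M\delta^{1/2}n. \tag{9}$$

It remains to treat $F(Y)=\mathbb E[J\mid Y]$, where
$$F(y)=-\sum_ih(y_i)-\sum_xP_0(x;y)\log P(x).$$
This function is smooth with bounded derivatives, and $\mathbb E\nabla F(Y)=\tilde a$. Its average over the unrevealed input is
$$F_\theta(y):=\mathbb EF(y+G-W_\theta)=I_\theta(y)+R_\theta(y),\qquad R_\theta(y)=\mathrm{KL}\big(P_\theta(\cdot\,;y)\,\|\,P\big).$$
As $\theta$ decreases, $F_\theta(\gamma+W_\theta)$ is a martingale. Evaluating all derivatives at $\gamma+W_\theta$, we have $\mathbb E\nabla F_\theta=\tilde a$. The Itô isometry, followed by the Gaussian Poincaré inequality for $\Pi_\theta\nabla I_\theta$, gives
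$$\begin{aligned}\operatorname{Var}(F(Y)-\tilde a\cdot G)&=\int_0^\infty\mathbb E|\Pi_\theta(\nabla F_\theta-\tilde a)|^2\,d\theta\\&\le2\int_0^\infty\Big(\mathbb E\big\|\Pi_\theta\nabla^2I_\theta\,\Sigma_\theta^{1/2}\big\|_F^2+\mathbb E|\nabla R_\theta|^2\Big)d\theta.\end{aligned} \tag{10}$$

*The curvature term.* By Lemma 1, $\nabla^2I_\theta=D^{1/2}UD^{1/2}$ with $D=D^\theta$ and $\|U\|\le1$. Hölder's inequality for Schatten norms, with $\frac12=\frac16+\frac13$, and the Araki–Lieb–Thirring inequality yield
$$\big\|\Pi_\theta\nabla^2I_\theta\,\Sigma_\theta^{1/2}\big\|_F^2\le\big(\operatorname{tr}\Pi_\theta D^3\big)^{1/3}\big(\operatorname{tr}\Sigma_\theta^{3/2}D^{3/2}\big)^{2/3}.$$
Here $D$ is diagonal and the other matrices are deterministic. By Hölder's inequality and Lemma 2, the expectation is at most
$$M\delta^{2\kappa}(\operatorname{tr}\Pi_\theta)^{1/3}(\operatorname{tr}\Sigma_\theta^{3/2})^{2/3}\le M\delta^{2\kappa}\big(\theta\operatorname{tr}\Pi_\theta+\theta^{-1/2}\operatorname{tr}\Sigma_\theta^{3/2}\big).$$
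An eigenvalue $t$ of $A$ contributes at most $\int_0^t(\theta+\theta^{-1/2}t^{3/2})\,d\theta=\frac52t^2$ to the integral of the last bracket. The first term of (10) is therefore at most $M\delta^{2\kappa}\operatorname{tr}A^2$.

*The relative entropy term.* We have $\partial_iR_\theta=\sum_xx_iP_\theta r_i^\theta\log(P_\theta/P)$. Neither $P_\theta r_i^\theta$ nor $Pr_i$ depends on $x_i$, so the cancellation used for (8) gives
$$\partial_iR_\theta=\mathbb E\big[X_ir_i^\theta\log(r_i/r_i^\theta)\mid W_\theta\big].$$
Put $e_i=\mathbb E(r_i^\theta-r_i)^2\le\mathbb E\operatorname{Var}(f_i\mid X)\le\delta$. For positive $r,r'$,
$$r'\,|\log(r/r')|\le|r-r'|\,(1+|\log(r/r')|).$$
The square of the integrand is thus at most $|r_i^\theta-r_i|^{3/2}$ times a tame variable. Hölder's inequality gives
$$\mathbb E(\partial_iR_\theta)^2\le Me_i^{3/4}\le M\delta^{1/12}e_i^{2/3}\le M\delta^{1/12}\big[(1+\theta)e_i+(1+\theta)^{-2}\big]. \tag{11}$$

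Given $X=x$, the law of $W_\theta$ is $N(0,\Sigma_\theta)$ reweighted by the log-concave function $P_\theta(x;\gamma+\cdot)$. Under this law, the vector $\nabla\log P_\theta=(x_ir_i^\theta)_i$ has mean $(x_ir_i)_i$. By (6), the matrix $\Omega=-\nabla^2\log P_\theta$ satisfies $\Omega^2\preceq\Omega\preceq(\mathrm{Id}+A_\theta)^{-1}$. The Brascamp–Lieb inequality now yields
$$\sum_ie_i\le\mathbb E\operatorname{tr}(\Sigma_\theta\Omega^2)\le\frac{\operatorname{tr}\Sigma_\theta}{1+\theta}.$$
We sum (11) over $i$ and use $\int_0^\infty\operatorname{tr}\Sigma_\theta\,d\theta=\frac12\operatorname{tr}A^2$. The second term of (10) is then at most $M\delta^{1/12}(n+\operatorname{tr}A^2)$. Since $\delta\le v$ and $2\kappa<1/12$, these bounds and (9) prove (5).

*Proof of Theorem 1.* By (7) and Lemma 2, $a_i-h_{i1}=\tilde a_i=O(\delta^{1/2})$. In particular $|a_i|\le M$. Write
$$\mathcal E-S=a\cdot G+Q+Q',$$
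where $Q'=J-I-\tilde a\cdot G$, and $Q$ is the centered version of $-\sum_i[\log\Phi(X_iY_i)+h_{i1}G_i]$. Gaussian integration by parts shows that $Q$ and $Q'$ are uncorrelated with $G$. Hence $C=a^{\mathsf T}Aa+\operatorname{Var}(Q+Q')$.

Conditioning on $Y$ and expanding $h$ in Hermite polynomials gives
$$\operatorname{Var}Q=\sum_i\nu_i+\sum_{k\ge2}\frac1{k!}\sum_{i,j}h_{ik}h_{jk}A_{ij}^k.$$
By the Poincaré inequality, the second sum is at most
$$\sum_{i,j}A_{ij}\operatorname{Cov}(h'(Y_i),h'(Y_j))\le\|h''\|_\infty^2\operatorname{tr}A^2.$$
So $\operatorname{Var}Q\le Mnb$, while $\operatorname{Var}Q'\le M\delta^{2\kappa}nb$ by (5). Cauchy–Schwarz gives (4) and both upper bounds in (3).

Finally, $\operatorname{Cov}(\mathcal E,G+\xi)=\Lambda a$. The projection of $\mathcal E$ onto linear functions of $G+\xi$ thus has variance $a^{\mathsf T}\Lambda a$, which is the lower bound. ∎

***For sparse firing and nonnegative correlations, the specific heat follows the spike count variance.*** The quadratic form in (3) sets the order of $C$ if raising any neuron's mean input raises the entropy at a rate bounded away from zero.

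**Theorem 2.** *Suppose that all $A_{ij}\ge0$. Then $c\asymp\chi$ in each of the following cases:*

1. *$v\le1$ and all $\mu_i\le0.1$;*
2. *$v$ is arbitrary and all $\mu_i\le(16(1+v))^{-v-1/2}$;*
3. *all $\mu_i\le\mu_*<1/2$ and $\delta\le\delta_0$, where $\delta_0>0$ and the constants depend on $v,\Gamma,\mu_*$.*

The first case allows up to half of each neuron's input variance to be shared. The first two cases need no condition on $\delta$.

*Proof.* Since $|a_i|\le M$ and $A_{ij}^2\le vA_{ij}$, equations (2) and (3) give $c\le M\chi$. They also give the reverse bound once we show that every $a_i$ exceeds a positive constant.

In case 3, note that $h'$ is odd and is positive on the negative axis. Hence $h_{i1}>0$ for $\gamma_i<0$, uniformly on the compact range of $(\gamma_i,A_{ii})$. The estimate $a_i=h_{i1}+O(\delta^\kappa)$ completes this case.

For the other cases, (7) gives $a_i=-\mathbb E[q_i\ell(p_i)]$. Here $q_i=\mathbb E[\varphi(Y_i)\mid X_{-i}]$ is the conditional density of $Y_i+\xi_i$ at zero. With $\mathcal I=\varphi\circ\Phi^{-1}$ and $\zeta=\sqrt{1+v}$, we claim that
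$$\mathcal I(p_i)/\zeta\le q_i\le\mathcal I(p_i).$$
The upper bound is Jensen's inequality for the concave function $\mathcal I$. For the lower bound, Prékopa's theorem shows that the conditional law of $Y_i+\xi_i$ is $N(\gamma_i,\Lambda_{ii})$ reweighted by a log-concave function. Such a law is the image of a standard Gaussian under an increasing $\sqrt{\Lambda_{ii}}$-Lipschitz map [18], which proves the claim.

For $p\le1/2$ we use $\mathcal I(p)\ge\sqrt{2/\pi}\,p$ and $-\ell(p)\ge4(\frac12-p)$. For $p>1/2$ we use $\ell(p)\le(2p-1)/\sqrt{p(1-p)}$ and $\mathcal I(p)^2\le\frac2\pi p(1-p)$. The last inequality reads $(2\Phi(y)-1)^2\le1-e^{-y^2}$, and follows by comparing a square with its circumscribed disc. Altogether,
$$a_i\ge\frac{4\sqrt{2/\pi}}{\zeta}\,\mathbb E\psi(p_i),\qquad\psi(p)=\begin{cases}p(\frac12-p),&p\le\frac12,\\[2pt] \frac\zeta2(\frac12-p),&p>\frac12.\end{cases}$$
The function $\psi$ is concave, so $\mathbb E\psi(p_i)\ge\mathbb E\psi(m_i)$. This removes all dependence on the other neurons.

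Gaussian hypercontractivity [19] implies that two standard Gaussians with correlation $\lambda\ge0$ both fall in a given set of measure $\mu$ with probability at most $\mu^{2/(1+\lambda)}$. Taking $\lambda=A_{ii}/(1+A_{ii})$ gives
$$\mathbb Em_i^2\le\mu_i^{1+1/(1+2v)}.$$
In case 1 we may take $v=1$. Completing a square shows that $\psi(p)\ge(\sqrt\zeta-\zeta/2)p-p^2$. Therefore
$$\mathbb E\psi(m_i)\ge\mu_i(0.482-\mu_i^{1/3})\ge0.017\mu_i.$$
In case 2, the inequality $\psi(p)\ge p/2-\zeta p^2$ gives $\mathbb E\psi(m_i)\ge\mu_i/4$. By (1), $\mu_i\ge1/M$, which finishes the proof. ∎

In case 3 we may also replace $a_i$ by $h_{i1}$ in (4). This gives $C$ to relative accuracy $O(\delta^\kappa)$ from single-neuron integrals and the entries of $A$.

***For balanced firing, squared correlations set the scale.*** Thresholding at the median, as in the analysis of images [3], corresponds to $\gamma=0$. The term responsible for Theorem 2 then disappears.

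**Theorem 3.** *Let $\gamma=0$, with correlations of either sign. Then $c\le Mb$. There is a $\delta_0(v)>0$ such that $\delta\le\delta_0$ implies*
$$1+c\asymp b.$$
*For large $v$, the lower bound fails without a condition on $\delta$.*

*Proof.* The entropy is even in $\gamma$, so $a=0$ and (3) gives the upper bound. In (4), the sum over $i,j$ is nonnegative for each $k$, by the Schur product theorem. If $A_{ii}>0$, then $h_{i2}=\mathbb E[G_ih'(G_i)]/A_{ii}<0$. If $A_{ii}=0$, then $h_{i2}=-2/\pi$. By compactness, $h_{i2}\le-\epsilon$ for some $\epsilon(v)>0$. Hence
$$C\ge\tfrac12\epsilon^2\operatorname{tr}A^2-M\delta^\kappa(n+\operatorname{tr}A^2),$$
which proves the lower bound for small $\delta$.

For the last assertion, consider two neurons that share one input of variance $\sigma^2$. Let $s(y)$ be their entropy at mean input $y\in\mathbb R^2$. As $\sigma\to\infty$, the following limits hold near $t=0$ together with two derivatives, by dominated convergence.

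Along $y=(\sigma t,\sigma t)$, the two concordant patterns have probabilities tending to $\Phi(\pm t)$. The discordant probabilities, multiplied by $\sigma$, tend to a positive multiple of $\varphi(t)$. Thus $s\to h(t)$, whose second derivative at zero is negative.

Along $y=(t,-t)$, the concordant probabilities are equal. The discordant ones, multiplied by $\sigma$, tend to $\varphi(0)\omega(\pm t)$, where
$$\omega(t)=\int\Phi(t+u)\Phi(t-u)\,du=\mathbb E(2t+\sqrt2\,\xi_1)_+.$$
The second derivative of $s$ at zero is then $(2\varphi(0)\omega''(0)+o(1))\,\sigma^{-1}\log\sigma$, which is positive.

For a fixed large $\sigma$, there is therefore a unit vector $u$ with $u^{\mathsf T}\nabla^2s(0)u=0$. Since $s$ is smooth, even and bounded, $|s(tu)-s(0)|\le Mt^4$.

Take $n/2$ independent pairs and add to each the same input $n^{-1/8}zu$, with $z$ an independent standard Gaussian. Then $b\asymp\sqrt n$, whereas
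$$\operatorname{Var}\log P(X\mid z)=O(n)+\tfrac14n^2\operatorname{Var}s(n^{-1/8}zu)=O(n).$$
The variable $J'=\log[P(X\mid z)/P(X)]$ has mean at most $\frac12\log(1+n)$, by data processing. It satisfies $\Pr(J'<-t)\le e^{-t}$ and $\Pr(J'>n+t)\le\Pr(\mathcal E>n+t)\le e^{-t}$. Hence $\mathbb EJ'^2\le2n\,\mathbb EJ'_++O(1)=O(n\log n)$, and so $c=O(\log n)$. ∎

***Linear divergence is equivalent to a nonvanishing mean squared correlation.*** Cancellations such as the one just constructed cannot suppress the fastest possible growth. The next result needs no assumption beyond (1).

**Theorem 4.** *Along any sequence of populations with $n\to\infty$ and fixed $v,\Gamma$,*
$$\liminf\frac cn>0\quad\Longleftrightarrow\quad\liminf\frac1{n^2}\sum_{i,j}\rho_{ij}^2>0.$$
*In addition, $c/n\le M\sqrt{b/n}$ for every $n$.*

*Proof.* We have $a^{\mathsf T}Aa\le Mn\|A\|\le Mn\sqrt{nb}$. With (3) and $b\le n$, this proves the last inequality and the forward implication.

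Conversely, suppose that $b/n$ stays away from zero. Since $\operatorname{tr}A^2\le nv\|A\|$, there is an $\epsilon>0$ with $\|A\|\ge\epsilon n$ for large $n$. Split off the leading mode as $G=\beta z+G'$, where $z$ is standard Gaussian and independent of $G'$. Then $|\beta|^2\ge\epsilon n$ and $\beta_i^2\le v$. At least $\epsilon n/(2v)$ neurons therefore have $\beta_i^2\ge\epsilon/2$.

Let $S(t)$ be the entropy of $X$ given $z=t$, and put $\bar\eta(x)=\eta(\min(x,\frac12))$. Couple the models at $t$ and $t'$ through $G'$ and $\xi$. Neuron $i$ differs between them with probability at most $|\beta_i(t-t')|$. The entropy of any set $N$ of neurons thus changes by at most $\sum_{i\in N}\bar\eta(|\beta_i(t-t')|)$. In particular, the functions $S(t)/n$ are uniformly equicontinuous.

At $z=0$, each neuron has conditional entropy at least $s_0(v,\Gamma)>0$ given $G'$ and all other neurons. Choose $\tau(v,\Gamma)$ so that a neuron with $|\beta_it|\ge\tau$ has entropy at most $s_0/2$ given $z=t$. With $N(t)=\{i:|\beta_it|<\tau\}$, the chain rule gives
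$$S(0)-S(t)\ge\frac{s_0}2\big(n-|N(t)|\big)-\sum_{i\in N(t)}\bar\eta(|\beta_it|).$$
For $t\ge t_0=\tau\sqrt{2/\epsilon}$, the first term is at least $s_0\epsilon n/(4v)$. The integral of the sum against $dt/t$ over $(0,\infty)$ is at most $n\int_0^\tau\bar\eta(x)\,dx/x\le Mn$. Consequently there is a $t_1$, independent of $n$, such that
$$S(0)-S(t_*)\ge\frac{s_0\epsilon n}{8v}\qquad\text{for some }t_*\in[t_0,t_1].$$

Finally, $\mathbb E[\mathcal E\mid z=t]=S(t)+\mathrm{KL}(P(\cdot\mid z=t)\|P)$. The relative entropy is at most that between the corresponding Gaussian inputs, which is at most $\frac12\log(1+nv)+\frac12t^2$. By equicontinuity, $\mathbb E[\mathcal E\mid z]$ differs by order $n$ between intervals of fixed length around $0$ and $t_*$. Both intervals have probability bounded away from zero, so $C\ge\operatorname{Var}\mathbb E[\mathcal E\mid z]$ is of order $n^2$. ∎

***Stationary long-range input gives an exact asymptotic ratio.*** Place the neurons, or neurons and time bins, in the box $\{1,\dots,L\}^d$. Let $\gamma_i=\gamma$ and $A_{ij}=A(i-j)$ for a fixed stationary covariance on $\mathbb Z^d$. The entropy rate $s=\lim S/n$ exists by subadditivity. We regard it as a function of the firing probability $\mu$ at fixed $A$.

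**Theorem 5.** *Suppose that $A(k)\ge0$, $A(k)\to0$ as $|k|\to\infty$, and $\sum_kA(k)=\infty$. Then $s$ is differentiable and, at every input strength and firing probability,*
$$\lim_{L\to\infty}\frac c\chi=\Big(\frac{ds}{d\mu}\Big)^2.$$
*If the limit is nonzero, $(\mathcal E-S)/\sqrt C$ converges in law to a standard Gaussian.*

*Proof.* Let $\mathcal V_L=\sum_{i,j}A_{ij}$. The hypotheses give $\mathcal V_L/n\to\infty$ and $nb=o(\mathcal V_L)$. Splitting a box of side $2L$ into $2^d$ boxes gives $\mathcal V_{2L}\le4^d\mathcal V_L$. Every row sum of $A$ is therefore at most
$$\sum_{|k|_\infty\le L}A(k)\le\mathcal V_{2L}/n\le4^d\mathcal V_L/n.$$

As the distance from $i$ to the boundary grows, $p_i$ approaches in $L^2$ the conditional expectation of $m_i$ given all other sites of $\mathbb Z^d$, by martingale convergence. Since $\ell(p_i)$ is tame, (7) shows that $a_i$ tends to a limit $a_\infty(\gamma)$. Thus $\sum_i|a_i-a_\infty|=o(n)$, and the bound on row sums gives $a^{\mathsf T}Aa=(a_\infty^2+o(1))\mathcal V_L$. By (3), $C$ has the same asymptotics. If $a_\infty\ne0$, the Gaussian variable $a\cdot G$ dominates $\mathcal E-S$, which proves the limit law.

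The argument that bounded $\operatorname{Var}Q$, applied to $\Phi$ instead of $h$, gives $\operatorname{Var}K=(d\mu/d\gamma)^2\mathcal V_L+O(nb)$. It remains to identify $a_\infty$. The derivatives $d(S/n)/d\gamma=n^{-1}\sum_ia_i$ converge to it. By Lemmas 1 and 2 they are locally Lipschitz in $\gamma$, uniformly in $n$. Hence $ds/d\gamma=a_\infty$. ∎

For exchangeable populations, Nonnenmacher et al. [5] found the weak-correlation approximation $c\approx n\rho\mu(1-\mu)\ell(\mu)^2$. Theorem 5 is an exact counterpart for decaying correlations, with the slope of the true entropy rate in place of the single-neuron slope $-\ell(\mu)$.

For scale-free input, $A(k)\asymp(1+|k|)^{-\alpha}$ with $0<\alpha<d$, Theorems 2 and 3 give the following orders of $c$ as $L\to\infty$. The constants may now also depend on the covariance function and on $d$.

| Decay exponent | Sparse firing, as in Theorem 2 | $\mu=1/2$ |
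|---|---|---|
| $\alpha<d/2$ | $L^{d-\alpha}$ | $L^{d-2\alpha}$, if $\delta\le\delta_0$ |
| $\alpha=d/2$ | $L^{d/2}$ | $\log L$, if $\delta\le\delta_0$ |
| $d/2<\alpha<d$ | $L^{d-\alpha}$ | bounded |

The upper bounds in the last column hold without the condition on $\delta$. That condition is met by finely sampled fields such as $A(k)=v(1+|k/R|^2)^{-\alpha/2}$, with $R$ large and $L\ge R$.

***Conclusions.*** For threshold neurons with private noise and Gaussian input of bounded mean and variance, the heat capacity has an expansion whose constants do not depend on the size, geometry or rank of the input covariance. Linear divergence of the specific heat is equivalent to a nonvanishing mean squared correlation. Slower divergence depends on the threshold as well as on the correlations: one input field can give a power-law divergence under sparse firing and a bounded specific heat when cut at its median.

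These statements concern the population distribution itself at unit temperature, and do not cover maximum entropy models fitted to it. The exponent $\kappa$ is not optimized. Outside the cases of Theorems 2–5, the pair terms can cancel, and (4) may then leave the order of $C$ undetermined. Whether (3) holds without private noise remains open.
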